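# Learning dependency languages from positive examples beyond reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion identify dependency tree languages from positive examples when the grammar obeys three reversibility conditions. We classify the local relaxations of these conditions, that is, those which tolerate given patterns of violating productions, whatever the head word and the names of the non-terminals. The alphabet (at least two words) and the maximal number of dependents (at least two) are fixed.

If a right-hand side may have two categories, identification is impossible, even when this happens only once in the grammar. Otherwise, let $d$ be the number of non-terminals allowed to alternate in one dependent position. In the reversible case $d=1$, one example per production is known to suffice. For every finite $d\ge2$, we show that the class is still identifiable, but that characteristic samples for grammars with $n$ non-terminals require $2^{\Theta(nd^n)}$ trees in the worst case. The lower bound holds for every learner of the class, and for targets which are themselves reversible. For unbounded $d$, identification is again impossible.

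## 1. An identification problem

In the model of Besombes and Marion (2002), a listener receives dependency trees, in the sense of Tesnière (1959), and has to recover the speaker's grammar. She succeeds if the grammar is *reversible*, which means that no two productions differ in exactly one non-terminal. This is a strong demand. It is violated by a word with two parts of speech, and by a verb which accepts two kinds of complement in the same place. We ask how much of it can be given up, and at what price.

We work in the paradigm of Gold (1967). A *text* for a non-empty language $L$ is an infinite sequence listing exactly the elements of $L$. A *learner* maps finite sequences of examples to grammars. It *identifies* a class if, on each text for each language $L$ of the class, its conjectures converge to a grammar for $L$. Following de la Higuera (1997), a finite set $C\subseteq L$ is a *characteristic sample* of $L$ for a learner if the learner outputs a grammar for $L$ on every sequence of examples from $L$ which includes $C$. Our learner is an algorithm. Our negative results apply to all learners, computable or not.

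The three reversibility conditions turn out to play different roles. The condition on left-hand sides does not bear a single exception. The two conditions on dependents can be relaxed from "one non-terminal" to "at most $d$ non-terminals". Already for $d=2$, this gives a learnable class which is contained in none of the function distinguishable classes of Fernau (2007). But characteristic samples then jump from linear to doubly exponential, and we determine the exponent up to a constant factor. Thus, among the local relaxations defined in Section 3, reversibility itself is the only one with polynomial characteristic samples.

## 2. Lexical dependency grammar and conflicts

Fix a finite alphabet $\Sigma$ containing two words $a$ and $b$, and a bound $k\ge2$ on the number of dependents of a word. A *shape* is a pair $(p,q)$ with $p+q\le k$, which counts left and right dependents. A *frame* is a word together with a shape. If $f$ is a frame with $r$ dependents, then $f(t_1,\dots,t_r)$ is the dependency tree whose root has frame $f$ and governs the trees $t_1,\dots,t_r$. A leaf is written as its word. A *subtree* consists of a node and all its descendants.

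A *lexical dependency grammar* (LDG) $\Gamma=\langle\Sigma,N,P,S\rangle$ has a finite set $P$ of productions
$$X_0\to f(X_1,\dots,X_r),\qquad X_0,\dots,X_r\in N .$$
We say that $X_j$ is at *position* $j$. A tree has *category* $X$ if it derives from $X$, and $\mathcal D(\Gamma)$ is the set of trees of category $S$. All dependents in a production are non-terminals, as in the grammars built by the algorithm of Besombes and Marion. Corollary 11 shows that this convention matters.

Two productions *conflict at position $j$* if they have the same frame and differ at position $j$ only. The reversibility conditions read as follows.

- **R1.** There is no conflict at position $0$.
- **R2.** There is no conflict at the position of a left dependent.
- **R3.** There is no conflict at the position of a right dependent.

A grammar satisfying **R1** is *deterministic*. In such a grammar every tree has at most one category.

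A *line* is a set of productions which pairwise conflict at the same position $j\ge1$. A single production counts as a line. The *slack* of a grammar is the largest size of a line in it. So the reversible grammars are the deterministic grammars of slack $1$.

**Example 1.** Consider the productions
$$S\to \mathit{NP}\ \textit{is}\ \mathit{AP},\quad S\to \mathit{NP}\ \textit{is}\ \mathit{NP},\quad \mathit{NP}\to\textit{ice},\quad \mathit{NP}\to\textit{water},\quad \mathit{AP}\to\textit{cold}.$$
The first two violate **R3**, and the slack is $2$. Enforcing reversibility would merge adjectives with nouns. Adding the noun $\mathit{NP}\to\textit{cold}$ would violate **R1**.

## 3. Tolerant LDG

View a set of productions as a graph whose edges are the conflicts. The *clusters* of a grammar are the connected components of this graph. Reversibility says that all clusters are singletons, and we relax it by admitting other clusters.

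Two connected sets of productions are *similar* if their frames have the same shape, and if there is a bijection between them such that two productions agree at a position exactly when their images do. For instance, lines with the same size, shape and position are similar.

A *tolerance* is a family $\mathcal T$ of finite connected sets of productions which contains all singletons, and is closed under similarity and under taking non-empty connected subsets. We write $\mathcal L(\mathcal T)$ for the class of non-empty languages generated by grammars whose clusters all belong to $\mathcal T$. We call $\mathcal T$ *deterministic* if none of its members has a conflict at position $0$. Its *slack* is the supremum of the sizes of its lines. A grammar admitted by a deterministic tolerance of slack $d$ is deterministic and has slack at most $d$.

**Example 2.** A very small tolerance admits, besides singletons, only the pairs $\{X\to w\,Y,\ X\to w\,Y'\}$, where the word $w$ has one right dependent. A much larger one admits all clusters of deterministic grammars of slack at most $2$. Both have slack $2$, so the same bounds apply to them below.

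**Theorem 3.** *Let $\mathcal T$ be a tolerance of slack $d$.*

1. *If $\mathcal T$ is deterministic and $d=1$, then $\mathcal L(\mathcal T)$ is the reversible class. It is identifiable with characteristic samples of at most $|P|$ trees.*
2. *If $\mathcal T$ is deterministic and $2\le d<\infty$, then an algorithm identifies $\mathcal L(\mathcal T)$ with characteristic samples of $2^{O(nd^n)}$ trees, for admitted grammars with $n$ non-terminals. Conversely, for each $n\ge4$, there is a reversible grammar with $n$ non-terminals and $n+1$ productions whose characteristic samples, for any learner identifying $\mathcal L(\mathcal T)$, contain at least*
$$\bigl(\lfloor d^{\,n-3}/2\rfloor-1\bigr)!\;=\;2^{\Omega(nd^n)}$$
*trees.*
3. *If $\mathcal T$ is not deterministic, or if $d=\infty$, then $\mathcal L(\mathcal T)$ is not identifiable.*

The implied constants depend only on $d$, $k$ and $|\Sigma|$. Item 1 is the known case. The two halves of item 2 are proved in Sections 4 and 5, and item 3 in Section 6.

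## 4. The learning algorithm

For a finite set $H$ of trees, $\mathrm{TG}(H)$ is the grammar which gives the category $S$ to the roots and a new non-terminal to every other node. A *candidate* for $H$ is a deterministic grammar of slack at most $d$ obtained from $\mathrm{TG}(H)$ by merging non-terminals. There are finitely many candidates. There is at least one, since merging all non-terminals leaves one production per frame. The learner $\phi_d$ proceeds as follows.

**Stage 0.** The conjecture has no production.

**Stage $i+1$.** Read an example. If the conjecture generates it, keep the conjecture. Otherwise, among the candidates for all the examples read so far, choose one whose language is minimal for inclusion.

This is effective, because an LDG is a regular tree grammar over frames, so that inclusion is decidable. We make no claim on the running time.

We now build a characteristic sample. Let $d\ge2$, and let $\Gamma$ be a deterministic grammar with $n$ non-terminals. After deleting useless ones, we may assume that each occurs in the derivation of a tree of $\mathcal D(\Gamma)$.

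A *context* is a tree with one hole in place of a subtree. For each $X$, choose a context $c_X$ such that $S$ derives $c_X[X]$, with the hole at the least possible depth $\delta(X)$. In particular, $c_S$ is the bare hole. If $\delta(X)>0$, the non-terminal used just above the hole has $\delta$-value $\delta(X)-1$. So the values of $\delta$ form an initial segment of the natural numbers, and
$$\sum_{X\in N}d^{\delta(X)}\le1+d+\dots+d^{\,n-1}<d^n.\tag{1}$$
Put
$$C(\Gamma)=\{\,c_X[t]\ :\ t\text{ has category }X\text{ and at most }d^n\text{ distinct subtrees}\,\}.$$

**Lemma 4.** *Let $\Gamma'$ be a deterministic grammar of slack at most $d$, of any size. If $C(\Gamma)\subseteq\mathcal D(\Gamma')$, then $\mathcal D(\Gamma)\subseteq\mathcal D(\Gamma')$.*

*Proof.* Let $S'$ be the start symbol of $\Gamma'$. Let $Q_X$ be the set of non-terminals $V$ such that $S'$ derives $c_X[V]$ in $\Gamma'$. Follow the path from the root of $c_X$ to its hole. Each subtree hanging off this path has at most one category in $\Gamma'$. Hence, once the non-terminal at a node of the path is fixed, the productions usable there form a line. This leaves at most $d$ choices for the next non-terminal, and so
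$$|Q_X|\le d^{\delta(X)}.\tag{2}$$

Call a tree *good* if it has a category $X$ in $\Gamma$ and a category $V\in Q_X$ in $\Gamma'$. The pair $(X,V)$ is its *type*. By (1) and (2), there are fewer than $d^n$ types. By hypothesis, every tree with a category in $\Gamma$ and at most $d^n$ distinct subtrees is good.

Consider the sets of good trees which are closed under subtrees and whose members have distinct types. The empty set is one, and each has fewer than $d^n$ elements. Let $K$ be a maximal such set. We show by induction that every tree $t=f(t_1,\dots,t_r)$ with a category in $\Gamma$ is good, and has the type of a member of $K$.

By the induction hypothesis, each $t_i$ has the type of some $u_i\in K$. Put $t'=f(u_1,\dots,u_r)$. In each of the two grammars, $t_i$ and $u_i$ have the same category. So $t$ and $t'$ have the same category in $\Gamma$, and the same category, if any, in $\Gamma'$. All proper subtrees of $t'$ lie in $K$, so $t'$ has at most $d^n$ distinct subtrees and is good. Therefore $t$ is good, with the same type. This type occurs in $K$, since otherwise $t'$ could be added to $K$.

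Finally, $Q_S=\{S'\}$. So every tree of category $S$ in $\Gamma$ has category $S'$ in $\Gamma'$. ∎

**Theorem 5.** *For $d\ge2$, the learner $\phi_d$ identifies the languages of deterministic grammars of slack at most $d$. For such a grammar $\Gamma$, the set $C(\Gamma)$ is a characteristic sample, and $|C(\Gamma)|=2^{O(nd^n)}$.*

*Proof.* Let $L=\mathcal D(\Gamma)$ and $H\subseteq L$. In $\mathrm{TG}(H)$, merge the non-terminals whose nodes have the same category in $\Gamma$. The result is a copy of a part of $\Gamma$, hence a candidate whose language is included in $L$. By minimality, no conjecture of $\phi_d$ generates a proper superset of $L$.

Each conjecture generates all the examples read. Once these include $C(\Gamma)$, its language contains $L$ by Lemma 4. It therefore equals $L$, and the conjecture never changes again.

Put $D=d^n$, and let $F\le|\Sigma|(k+1)^2$ be the number of frames. A tree with at most $D$ distinct subtrees is described by listing them in order of increasing size. Each entry consists of a frame and at most $k$ pointers to earlier entries. Repeating the first entry brings the length to exactly $D$. Hence $|C(\Gamma)|\le(FD^k)^D=2^{O(nd^n)}$. ∎

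For $d=1$, the classical argument gives item 1 of Theorem 3. Choose for each $X$ a tree $s_X$ of category $X$ and least height, in such a way that $s_X=f(s_{X_1},\dots,s_{X_r})$ for some production of $X$. Take one example $c_X[f(s_{X_1},\dots,s_{X_r})]$ for each production $X\to f(X_1,\dots,X_r)$. If a reversible $\Gamma'$ generates these examples, then by (2) each $Q_X$ has a single element, namely the category of $s_X$. This maps $S$ to $S'$ and the productions of $\Gamma$ to productions of $\Gamma'$. One concludes as in Theorem 5.

## 5. The lower bound

Let $\mathcal T$ contain a line of size $d\ge2$, with shape $\sigma$ and position $j$. We build a small reversible language from which any one of very many trees can be deleted without leaving $\mathcal L(\mathcal T)$.

For $w\in\{a,b\}$, let $w\langle V\rangle$ be the right-hand side with head $w$ and shape $\sigma$ which has $V$ at position $j$, and a fixed non-terminal $Z$ at all other dependent positions. The only production of $Z$ will be $Z\to a$. For a tree $t$, we define $w\langle t\rangle$ likewise, with leaves $a$ in place of $Z$. Let $g$ be a frame with head $a$ and shape $(1,1)$ or $(0,2)$, chosen different from $\sigma$.

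For $h\ge1$, the target $\Gamma_h$ has start symbol $Y_0$ and productions
$$Z\to a,\qquad W\to b,\qquad W\to b\langle U\rangle,\qquad U\to g(W,W),\qquad Y_i\to a\langle Y_{i+1}\rangle\quad(0\le i<h),$$
where $Y_h$ stands for $W$. It has $h+3$ non-terminals and $h+4$ productions. Only the productions of the last kind share a frame, and any two of them differ at both positions $0$ and $j$. So $\Gamma_h$ is reversible.

Write $s*t=b\langle g(s,t)\rangle$. The trees of category $W$ form the least set $B$ which contains the leaf $b$ and is closed under $*$. With $a^h\langle\cdot\rangle$ denoting $h$ nested copies of $a\langle\cdot\rangle$, the target language is
$$L_h=\{a^h\langle t\rangle: t\in B\}.$$

Put $M=\lfloor d^h/2\rfloor$. Let $\pi$ be a sequence of integers with $0\le\pi(i)\le i$ for $0\le i<M-1$. Define
$$u_0=b,\qquad u_{i+1}=u_i*u_{\pi(i)},\qquad e_\pi=a^h\langle u_{M-1}\rangle .$$
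The $u_i$ have increasing sizes, and they are recovered from $u_{M-1}$ by taking left factors. The right factors then give $\pi$. So there are $(M-1)!$ distinct trees $e_\pi$.

The grammar $\Gamma_\pi$ of Figure 1 gives each $u_i$ a category of its own. It cannot send all other trees of $B$ to a single category, since this would create long lines. It spreads them over $M$ further categories by modular addition. The $h$ top levels then gather all these categories except that of $u_{M-1}$.

$$
\begin{array}{lll}
\text{(a)} & Z\to a,\qquad W_0\to b & \\
\text{(b)} & V_{i+1}\to g(W_i,W_{\pi(i)}),\qquad W_{i+1}\to b\langle V_{i+1}\rangle & 0\le i<M-1\\
\text{(c)} & U_{(x+y)\bmod 2M}\to g(W_x,W_y) & 0\le x,y<2M,\ (x,y)\text{ not used in (b)}\\
\text{(d)} & W_{M+\lfloor z/2\rfloor}\to b\langle U_z\rangle & 0\le z<2M\\
\text{(e)} & Y_v\to a\langle Y_{vr}\rangle & v\in\{1,\dots,d\}^{*},\ |v|<h,\ 1\le r\le d
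\end{array}
$$

Figure 1: The grammar $\Gamma_\pi$, with start symbol $Y_\varepsilon$. Among the $d^h$ symbols $Y_v$ with $|v|=h$, exactly $2M-1$ stand for the $2M-1$ non-terminals $W_x$ with $x\ne M-1$. The others are new non-terminals without productions.

**Lemma 6.** *All clusters of $\Gamma_\pi$ belong to $\mathcal T$, and $\mathcal D(\Gamma_\pi)=L_h\setminus\{e_\pi\}$.*

*Proof.* No right-hand side occurs twice, so $\Gamma_\pi$ is deterministic. Conflicting productions must therefore have the same left-hand side.

Each of $Z$, $V_i$, and $W_i$ with $i<M$ has a single production. Two productions of $U_z$ differ in both dependents, since either of $x,y$ determines the other from $x+y\equiv z\pmod{2M}$. Each $W_x$ with $x\ge M$ has two productions, and each $Y_v$ with $|v|<h$ has $d$. In both cases they form a line with shape $\sigma$ and position $j$. These lines are the only clusters which are not singletons, and they belong to $\mathcal T$.

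Each $W_x$ generates only trees of $B$. Conversely, (b) and (c) cover all pairs $(x,y)$, and (b) and (d) cover all the $V_i$ and $U_z$. By induction, each tree of $B$ therefore has a category $W_x$, which is unique. For $i<M$, induction on (a) and (b) shows that $W_i$ generates $u_i$ and nothing else. By (e), the start symbol generates exactly the trees $a^h\langle t\rangle$ where $t$ has a category $W_x$ with $x\ne M-1$. These $t$ are the trees of $B$ other than $u_{M-1}$. ∎

**Theorem 7.** *For any learner identifying $\mathcal L(\mathcal T)$, every characteristic sample of $L_h$ contains all the $(M-1)!$ trees $e_\pi$.*

*Proof.* Suppose that a characteristic sample $C$ misses $e_\pi$. Present a text for $L_h\setminus\{e_\pi\}$ which begins with $C$. All its examples belong to $L_h$, so after reading $C$ the learner conjectures $L_h$ for ever. It thus fails on $L_h\setminus\{e_\pi\}$, which is in $\mathcal L(\mathcal T)$ by Lemma 6. ∎

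Take $h=n-3$. Since $\log (M-1)!=\Theta(M\log M)=\Theta(nd^n)$, this completes item 2 of Theorem 3.

A favourable order of presentation does not help. The same proof applies to any single sequence of examples after which no further examples from $L_h$ make the learner leave $L_h$. The proof does use the fact that, as usual in Gold's model, the learner has no prior bound on the size of the grammar: $\Gamma_\pi$ is exponentially larger than $\Gamma_h$.

**Example 8.** Take $d=2$ and $h=7$. The target has $10$ non-terminals and $11$ productions, so $11$ examples form a characteristic sample when the learner may assume reversibility. For a learner which must also allow for the small tolerance of Example 2, every characteristic sample of the same target has at least $63!>10^{87}$ trees.

## 6. Unlearnable classes of LDG

We use the following standard fact (Gold, 1967; see Kanazawa, 1998). A class which contains an infinite strictly increasing chain of languages, together with its union, is not identifiable.

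**Theorem 9.** *If $\mathcal T$ has infinite slack, then $\mathcal L(\mathcal T)$ is not identifiable.*

*Proof.* There are finitely many shapes. So $\mathcal T$ contains lines of all sizes with one shape $\sigma$ and one position $j$. With the notation of Section 5, consider
$$Z\to a,\qquad X_0\to b,\qquad X_{i+1}\to a\langle X_i\rangle\ \ (0\le i<r),\qquad S\to b\langle X_i\rangle\ \ (0\le i\le r).$$
The productions of $S$ form a line, and there is no other conflict. The languages $\{b\langle a^i\langle b\rangle\rangle: i\le r\}$ increase strictly with $r$. Their union is generated by the reversible grammar
$$Z\to a,\qquad X\to b,\qquad X\to a\langle X\rangle,\qquad S\to b\langle X\rangle.\qquad∎$$

We turn to **R1**. Fix any shape $\sigma$, and let $s$ be the tree whose root has head $b$ and shape $\sigma$, and whose dependents are leaves $b$. We give $s$ two categories $B_0$ and $B_1$. If $\sigma=(0,0)$, we use $B_0\to b$ and $B_1\to b$. Otherwise we use $Z\to b$, and we give $B_0$ and $B_1$ one production each, with head $b$, shape $\sigma$ and all dependents $Z$. In both cases there is exactly one conflict. Each occurrence of $s$ now carries one bit, which the grammar can use and the learner cannot see.

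Let $f$ be the frame with head $a$ and shape $(1,1)$. The grammar $\Delta_r$ has start symbol $X_0$, the productions just described, and
$$
\begin{array}{ll}
X_i\to f(B_0,X_{i+1}),\qquad Y_{i+1}\to f(B_0,Y_i) & (0\le i<r),\\
X_i\to f(B_1,Y_i) & (0\le i\le r),\\
Y_0\to a. &
\end{array}
$$

**Theorem 10.** *For each shape $\sigma$, consider the grammars which are reversible except for at most one pair of productions, of shape $\sigma$, violating **R1**. Their languages do not form an identifiable class. In particular, $\mathcal L(\mathcal T)$ is not identifiable if $\mathcal T$ is not deterministic.*

*Proof.* Take two productions of $\Delta_r$ with frame $f$. If they agree at position $0$, they are the two productions of some $X_i$, and they differ at positions $1$ and $2$. If they agree at position $2$, they are the two productions with right dependent $Y_i$, and they differ at positions $0$ and $1$. Otherwise they differ at positions $0$ and $2$. So the only conflict of $\Delta_r$ is between the productions of $B_0$ and $B_1$.

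Put $t_0=a$ and $t_{m+1}=f(s,t_m)$. Then $Y_i$ generates only $t_i$, and
$$\mathcal D(\Delta_r)=\{t_1,t_3,\dots,t_{2r+1}\}.$$
The union of this chain is generated by
$$S\to f(B_0,Y),\qquad Y\to f(B_0,S),\qquad Y\to a,$$
together with the productions which derive $s$ from $B_0$. This grammar is reversible, which proves the first claim.

A tolerance which is not deterministic contains a pair conflicting at position $0$, for some shape $\sigma$. It then contains all such pairs of shape $\sigma$, so it admits every $\Delta_r$. ∎

This completes the proof of Theorem 3. The case $\sigma=(0,0)$ says that one word with two categories is enough to prevent identification.

That case also bears on the original definition. Besombes and Marion allow a dependent in a production to be a terminal, although their algorithm never outputs such a production.

**Corollary 11.** *If dependents in productions may be terminals as well as non-terminals, the languages of grammars satisfying **R1**, **R2** and **R3** do not form an identifiable class.*

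*Proof.* Take $\Delta_r$ with $\sigma=(0,0)$. Delete $B_1\to b$, and write the terminal $b$ in place of $B_1$ elsewhere. The language is unchanged and the only conflict has disappeared. The productions with frame $f$ still differ pairwise in at least two positions. ∎

So Theorem 3 of Besombes and Marion (2002) needs a restriction on terminal dependents, such as the convention of Section 2, under which it holds.

## 7. Related works

- Reversibility is due to Angluin (1982) for automata and to Sakakibara (1992) for context-free skeletons. Item 1 of Theorem 3 belongs to this line of work and to Besombes and Marion (2002). The learner $\phi_d$ follows the usual strategy of conjecturing a minimal language, and Lemma 4 supplies tell-tale sets in the sense of Angluin (1980).

- López, Sempere and García (2004) add lookahead to reversible tree automata. Fernau (2007) permits a conflict between two dependents whenever a fixed finite-state function separates them. These conditions inspect what the non-terminals generate, so they are not tolerances, and they admit polynomial update time. They do bound the slack. Hence Theorem 5 covers each such class, once a dummy root word joins the accepting states. Conversely, no distinguishing function covers slack $2$. Such a function must separate any two trees which share an accepting context without being interchangeable. In $L_h\setminus\{e_\pi\}$, the trees $u_0,\dots,u_{M-2}$ share the context $a^h\langle\cdot\rangle$. No two are interchangeable, since replacing a factor $u_i$ of $e_\pi$ by another one yields a tree of the language. So at least $M-1$ values are needed, and $M$ is unbounded.

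- Kuriyama (2026) studies multiple context-free languages under an unknown observation function of bounded size. He uses deletion families to exclude, for set-driven learners, characteristic data polynomial jointly in this bound and in the grammar size. Theorem 7 ends with the same standard deletion argument. Its content lies in Lemma 6, which provides doubly exponentially many deletions while the parameter $d$ stays fixed.

- Kanazawa (1998) extends the learnability of rigid categorial grammars to any fixed number of categories per word. Theorem 10 shows that reversible dependency grammars admit no such extension. Its proof takes the familiar chain of reversible string languages $\{0^i10^i:i\le r\}$ and hides the difference between the two letters. Sufficient conditions for homomorphic images of reversible languages to remain identifiable were given by Kobayashi and Yokomori (1997).
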